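# A SHORT PROOF OF SCHWARTZ'S THEOREMS ON THE HERMITE SERIES DENSITY ESTIMATE

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and summary.

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f\in L_2$ on the real line, and let $\varphi_0,\varphi_1,\dots$ be the Hermite functions. Schwartz [11] studied the estimate

$$\hat f_n(x)=\sum_{j=0}^{q}\hat a_{jn}\varphi_j(x),\qquad \hat a_{jn}=\frac1n\sum_{i=1}^n\varphi_j(X_i),\tag{1.1}$$

where $q=q(n)\to\infty$. His main theorem says that the mean integrated square error (MISE) tends to zero if $q/n\to0$. It also says that the MISE is $O(n^{-(r-1)/r})$ if $(x-d/dx)^rf\in L_2$, $r\ge2$, and $q$ is of order $n^{1/r}$. His second theorem concerns a continuous $f$ of bounded variation. It says that the mean square error tends to zero uniformly in $x$ if $q^2/n\to0$, and that it is $O(n^{-(r-2)/r})$ under the preceding rate conditions with $r\ge3$.

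The original proofs depend on two quoted results: Cramér's inequality for the individual Hermite functions, and a convergence theorem for Hermite series from Sansone [10]. This note proves both of Schwartz's theorems without them. Only the definition of the $\varphi_j$, their orthonormality and completeness, and their two ladder relations are taken as known.

The simplification comes from never bounding an individual $\varphi_j$. The variance is controlled by $\sum_{j\le q}\varphi_j^2$, and the derivative of this sum telescopes to a single product. The main theorem then takes a few lines (Lemmas 1 and 2 and formula (3.1)), and it comes with a weaker condition on $q$ and a better exponent. One geometric series gives the rate in the second theorem. For consistency under bounded variation alone, an elementary maximum principle replaces Sansone's theorem and gives uniformity on the whole line.

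Section 2 contains the lemmas and Section 3 the theorems. Section 4 compares the argument with earlier ones and identifies the borrowed ideas.

## 2. Notation and preliminary lemmas.

Write $D=d/dx$, $\langle g,h\rangle=\int gh\,dx$ and $\gamma_j=(j/2)^{1/2}$. Integrals and norms are over the real line. The function

$$\varphi_j(x)=(2^jj!\,\pi^{1/2})^{-1/2}(x-D)^je^{-x^2/2}$$

is $e^{-x^2/2}$ times a polynomial of degree $j$, and it has the parity of $j$. The $\varphi_j$ are an orthonormal basis of $L_2$ and, with $\varphi_{-1}=0$, satisfy

$$(x+D)\varphi_j=2\gamma_j\varphi_{j-1},\qquad (x-D)\varphi_j=2\gamma_{j+1}\varphi_{j+1}\tag{2.1}$$

(see [12], Sections 5.5 and 5.7). Subtraction gives

$$\varphi_j'=\gamma_j\varphi_{j-1}-\gamma_{j+1}\varphi_{j+1}.\tag{2.2}$$

Put $S_qg=\sum_{j=0}^q\langle g,\varphi_j\rangle\varphi_j$, and let $N=q+1$ be the number of terms.

LEMMA 1. *For all $x$ and all $N\ge1$, we have $\sum_{j<N}\varphi_j^2(x)\le(N/2)^{1/2}$.*

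PROOF. Call the sum $K(x)$. Multiply (2.2) by $2\varphi_j$ and add over $j<N$. The right side telescopes, leaving

$$K'=-2\gamma_N\varphi_{N-1}\varphi_N.\tag{2.3}$$

Since $K$ vanishes at both $-\infty$ and $\infty$, the Schwarz inequality gives $2K(x)\le\int|K'|\le2\gamma_N$. ∎

For an integer $r\ge1$, say that $g$ satisfies *condition* $(C_r)$ if $g\in L_2$ and the function

$$(x-D)^rg=(-1)^re^{x^2/2}D^r(e^{-x^2/2}g)$$

exists and lies in $L_2$. Denote the norm of this function by $B_r(g)$. This is Schwartz's smoothness hypothesis. "Exists" need only mean that $g^{(r-1)}$ is locally absolutely continuous. The case of an everywhere defined $r$th derivative is included, since that derivative is then locally integrable ([9], Theorem 7.21).

LEMMA 2. *Under $(C_r)$, we have $\|g-S_qg\|_2\le(2N)^{-r/2}B_r(g)$.*

PROOF. Integration by parts and (2.1) give

$$\langle(x-D)^rg,\varphi_{j+r}\rangle=\langle g,(x+D)^r\varphi_{j+r}\rangle=[2^r(j+1)\cdots(j+r)]^{1/2}\langle g,\varphi_j\rangle.\tag{2.4}$$

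To justify the first equality, replace $\varphi_{j+r}$ by $\chi(x/R)\varphi_{j+r}$, where $\chi$ is smooth, compactly supported and equal to 1 near 0. Then let $R\to\infty$; the terms containing derivatives of $\chi$ are $O(1/R)$ in $L_2$.

Bessel's inequality applied to (2.4) now yields $(2N)^r\sum_{j\ge N}\langle g,\varphi_j\rangle^2\le B_r^2(g)$. ∎

Theorem 1 needs nothing more, and a reader interested only in the MISE may go to Section 3. The rate in Theorem 2 uses the next lemma.

LEMMA 3. *Under $(C_r)$, we have $\|g-S_qg\|_\infty\le5N^{1/4-r/2}B_r(g)$. In particular, $g$ is bounded.*

PROOF. By Lemma 1 and the Schwarz inequality, any real numbers $b_j$ satisfy

$$\Big\|\sum_{j<N}b_j\varphi_j\Big\|_\infty\le(N/2)^{1/4}\Big(\sum_{j<N}b_j^2\Big)^{1/2}.\tag{2.5}$$

Together with Lemma 2, this bounds the block $J\le j<2J$ of the series of $g$ by $J^{1/4}(2J)^{-r/2}B_r(g)$. Add over $J=N,2N,4N,\dots$, and note that $2^{-1/2}/(1-2^{-1/4})<5$. The series of blocks converges uniformly, and its sum is the continuous function $g-S_qg$, because that is its sum in $L_2$. ∎

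The remaining lemmas are used only for the consistency assertion of Theorem 2. Let $V(g)$ be the total variation of $g$ on the line. Let $\mathcal H_m$ be the span of $\varphi_0,\dots,\varphi_m$, that is, the set of polynomials of degree at most $m$ multiplied by $e^{-x^2/2}$. For a bounded function $U$, the notation $U\perp\mathcal H_m$ means that $\langle U,w\rangle=0$ for every $w\in\mathcal H_m$.

LEMMA 4. *Let $U$ be the sum of a primitive of some $v\in\mathcal H_m$ and a step $\sigma1_{[t,\infty)}$, where $\sigma$ is $0$ or $1$. If $U\perp\mathcal H_m$ and $|U(-\infty)|=|U(\infty)|=\ell$, then $|U|\le\max(\ell,\sigma/2)$.*

PROOF. We have $0=2\langle U,v\rangle=U(t-)^2-U(t+)^2$. Hence $U^2$ is continuous, and $U(t)^2=1/4$ if $\sigma=1$.

Suppose that $M=\sup|U|$ exceeds $\max(\ell,\sigma/2)$. Then $M$ is attained at a point $z$ near which $U$ is smooth. Thus $v(z)=0$, and so $w(x)=v(x)/(x-z)$ belongs to $\mathcal H_m$. The function $(U^2-M^2)/(x-z)$ is continuous, piecewise smooth and zero at $\pm\infty$. Integrating its derivative gives

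$$0=2\langle U,w\rangle+\int\frac{M^2-U^2(x)}{(x-z)^2}\,dx.$$

The first term is zero and the second is positive, a contradiction. ∎

LEMMA 5. *If $g$ is continuous, of bounded variation and zero at $\pm\infty$, then $\|g-S_qg\|_\infty\le V(g)$ for every $q\ge0$.*

PROOF. Let $\Psi_j$ be the unique primitive of $\varphi_j$ with $\langle\Psi_j,\varphi_0\rangle=0$. By uniqueness it has the parity of $j+1$. Integration by parts gives

$$\langle\Psi_j,\varphi_i'\rangle=-\delta_{ij}.\tag{2.6}$$

Since $\varphi_0,\varphi_0',\dots,\varphi_{j-1}'$ span $\mathcal H_j$, it follows that $\Psi_j\perp\mathcal H_j$. Lemma 4 with $\sigma=0$ therefore shows that $|\Psi_j|\le|\Psi_j(\infty)|$.

The product $\Psi_q\Psi_{q+1}$ is odd, so

$$2\Psi_q(\infty)\Psi_{q+1}(\infty)=\int(\Psi_q\Psi_{q+1})'=\langle\Psi_q,\varphi_{q+1}\rangle=1/\gamma_{q+1}.$$

The last step comes from inserting (2.2) in (2.6) with $i=j=q$. Consequently,

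$$\gamma_{q+1}|\Psi_q(t)\Psi_{q+1}(x)|\le\tfrac12\qquad\text{for all }t,x.\tag{2.7}$$

Now let $e_t=1_{[t,\infty)}-F$, where $F$ is the standard normal distribution function. As $F'$ is a multiple of $\varphi_0$, integration by parts gives $\langle e_t,\varphi_j\rangle=-\Psi_j(t)$. Define

$$R_t=e_t-S_qe_t=e_t+\sum_{j=0}^q\Psi_j(t)\varphi_j,\qquad U=R_t+\gamma_{q+1}\Psi_q(t)\Psi_{q+1}.$$

Both terms of $U$ are orthogonal to $\mathcal H_q$. By (2.2), the multiples of $\varphi_{q+1}$ in their derivatives cancel, so $U$ is a unit step plus a primitive of an element of $\mathcal H_q$. Also $R_t(\pm\infty)=0$, so parity and (2.7) give $|U(-\infty)|=|U(\infty)|\le\frac12$. Lemma 4 with $\sigma=1$ yields $|U|\le\frac12$, and then (2.7) yields $|R_t|\le1$.

Finally, $\int e_t(x)\,dg(t)=g(x)$ and $\int\Psi_j(t)\,dg(t)=-\langle g,\varphi_j\rangle$. Hence

$$|g(x)-S_qg(x)|=\Big|\int R_t(x)\,dg(t)\Big|\le V(g).\qquad∎$$

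LEMMA 6. *If $f$ is continuous, integrable and of bounded variation on the line, then $\|f-S_qf\|_\infty\to0$ as $q\to\infty$.*

PROOF. The hypotheses imply $f(\pm\infty)=0$. Let $\chi$ be the trapezoidal function that equals 1 for $|x|\le R$ and 0 for $|x|\ge R+1$. Then

$$V(f-\chi f)\le\int_{|x|\ge R}|df|+2\sup_{|x|\ge R}|f(x)|\to0\qquad(R\to\infty).$$

By Lemma 5, it therefore suffices to treat $f$ of compact support.

Put $h=N^{-1/2}$, $V=V(f)$ and $\omega=\sup_{|x-y|\le h}|f(x)-f(y)|$. For $0\le s\le h$ we have $\int|f(x+s)-f(x)|\,dx\le hV$, and so $\|f(\cdot+s)-f\|_2^2\le h\omega V$. The average $u(x)=h^{-1}\int_0^hf(x+s)\,ds$ thus satisfies

$$\|f-u\|_\infty\le\omega,\qquad\|f-u\|_2^2\le h\omega V,\qquad\|u'\|_2^2\le\omega V/h,\qquad\|xu\|_2=O(1).$$

Write $f-S_qf=(f-u)+S_q(u-f)+(u-S_qu)$. Apply (2.5) to the second term and Lemma 3 with $r=1$ to the third. The result is

$$\|f-S_qf\|_\infty\le\omega+6(\omega V)^{1/2}+O(h^{1/2}),$$

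which tends to zero because $f$ is uniformly continuous. ∎

## 3. Consistency and convergence rates.

The coefficient $\hat a_{jn}$ in (1.1) has mean $\langle f,\varphi_j\rangle$ and variance at most $E\varphi_j^2(X_1)/n$. Parseval's identity and Lemma 1 therefore give

$$E\|\hat f_n-f\|_2^2=\|f-S_qf\|_2^2+\sum_{j<N}\operatorname{Var}\hat a_{jn}\le\|f-S_qf\|_2^2+\frac{(N/2)^{1/2}}{n}.\tag{3.1}$$

Below, $q\asymp n^\alpha$ means that $q/n^\alpha$ stays between two positive constants for large $n$.

THEOREM 1. *Let the density $f$ belong to $L_2$.*

(a) *If $q\to\infty$ and $q/n^2\to0$, the MISE tends to zero. In particular, it does so if $q\to\infty$ and $q/n\to0$.*

(b) *If $f$ satisfies $(C_r)$ for some $r\ge1$ and $q\asymp n^{1/r}$, the MISE is $O(n^{-1+1/(2r)})$, and hence $O(n^{-(r-1)/r})$.*

PROOF. In (a), both terms on the right of (3.1) tend to zero. In (b), the first is $O(1/n)$ by Lemma 2 and the second is $O(n^{-1+1/(2r)})$. ∎

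COMMENT. Schwartz writes $q=O(n^{1/r})$, but exact order is meant. His proofs take $q$ to be the integer part of a constant times $n^{1/r}$, and an upper bound on $q$ alone cannot control the bias. Under $(C_r)$, the choice $q\asymp n^{2/(2r+1)}$ in (3.1) gives the faster rate $O(n^{-2r/(2r+1)})$.

Now fix $x$ and suppose that $f$ is bounded. The estimate $\hat f_n(x)$ is the average of the variables $k(X_i)$, where $k(y)=\sum_{j<N}\varphi_j(x)\varphi_j(y)$. These have mean $S_qf(x)$, and

$$Ek^2(X_1)\le\|f\|_\infty\int k^2=\|f\|_\infty\sum_{j<N}\varphi_j^2(x).$$

Lemma 1 thus gives

$$\sup_xE(\hat f_n(x)-f(x))^2\le\|f-S_qf\|_\infty^2+\|f\|_\infty\frac{(N/2)^{1/2}}{n},\tag{3.2}$$

with the supremum taken over the whole line.

THEOREM 2. (a) *Let the density $f$ be continuous and of bounded variation on the line. If $q\to\infty$ and $q/n^2\to0$, the left side of (3.2) tends to zero. In particular, it does so if $q\to\infty$ and $q^2/n\to0$.*

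(b) *If the density $f$ satisfies $(C_r)$ for some $r\ge1$ and $q\asymp n^{1/r}$, the left side of (3.2) is $O(n^{-1+1/(2r)})$, and hence $O(n^{-(r-2)/r})$.*

PROOF. In (a), $f$ is bounded, and the assertion follows from (3.2) and Lemma 6. In (b), Lemma 3 shows that $f$ is bounded and that the right side of (3.2) is $O(N^{1/2-r}+N^{1/2}/n)$. ∎

COMMENT. Schwartz remarks that $G=(x-D)^rf$ may be taken in $L_1$ instead of $L_2$. For $f\in L_2$ and $r\ge2$, the same argument covers this variant. Formula (2.4) still holds, and Lemma 1 with the Schwarz inequality gives $\sum_{j<M}\langle G,\varphi_j\rangle^2\le(M/2)^{1/2}\|G\|_1^2$. The block $J\le j<2J$ of the series of $f$ then has squared $L_2$ norm $O(J^{1/2-r})$. Summing blocks, with (2.5) for the uniform norm, shows that the bias terms in (3.1) and (3.2) are $O(N^{1/2-r})$ and $O(N^{1-r})$. Both of his rates follow when $q\asymp n^{1/r}$.

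## 4. Discussion.

Schwartz [11] bounds the variance term by term with Cramér's inequality, $\sup_{j,x}|\varphi_j(x)|<\infty$. A complete proof along his lines must include a proof of that inequality, such as the analysis of the extrema of the $\varphi_j$ by Indritz [6], and it gives an integrated variance bound of order $q/n$. Lemma 1 replaces this step by one telescoping sum and gives order $q^{1/2}/n$. The bias argument in Lemma 2 is the standard one. It uses the integration by parts that Schwartz credits to Sansone, followed by Bessel's inequality.

Rates faster than Schwartz's have long been known, and no novelty is claimed for the exponents here. See Walter [14], Greblicki and Pawlak [4], and Belomestny, Comte and Genon-Catalot [1]. That line of work proceeds through finer estimates of the individual Hermite functions. The order $N^{1/2}$ in Lemma 1 is also known. It follows from Mehler's formula or from estimates of the Christoffel function (see [8], Section 2.1), and Comte and Lacour [2] use it in conditional density estimation. Identity (2.3) is familiar in the theory of Gaussian random matrices; see Haagerup and Thorbjørnsen [5]. What this note adds for Theorem 1 is the observation that this identity and the Schwarz inequality do all the work on the variance.

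For consistency in mean square, Schwartz quotes from [10] a theorem on uniform convergence in intervals interior to the line. The classical treatment there rests on the Christoffel–Darboux formula and on asymptotic formulas for the Hermite functions. Lemmas 4–6 should be compared with that treatment. They use neither tool, and they give uniformity on the entire line, which is the strongest reading of Schwartz's statement.

The closest result on the entire line that I know is the Dirichlet–Jordan criterion of Freud [3]; see Lubinsky [7], Theorem 10.4. For absolutely continuous $f$, its hypothesis in the present notation is $f'+xf\in L_1$, which a density of bounded variation need not satisfy. The last step of Lemma 6 follows the pattern of the proof in [7], comparing $f$ with a smoother function and passing from the $L_2$ norm to the uniform norm. The $L_2$ estimate for translates goes back to Wiener [15]. The correction term in Lemma 5 was suggested by the rank-one term that relates the kernels of the Gaussian unitary and orthogonal ensembles [13]. I know of no earlier source for the maximum principle of Lemma 4 or for the inequality of Lemma 5.

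Everything above is univariate, as are Schwartz's two theorems. His closing remarks on multivariate densities are not addressed.
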